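# Global Convergence of Step Offers to a Strong Supply Function Equilibrium in an Electricity Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether generators that repeatedly revise step function offers in a uniform price market can arrive at a supply function equilibrium. The market has any number of generators with different convex costs and capacities, a continuous demand curve with an additive shock, a price cap above marginal cost, and no contracts. We give a damped adjustment rule that uses only a generator's own costs and residual demand curve. It converges geometrically from all initial offers on a price grid. Suppose that the market has a strong equilibrium, meaning one that is optimal at every demand level up to total capacity. Then on a fine grid the offers approach this equilibrium and become an ε-equilibrium for every demand distribution and sharing rule. The proof uses a logarithmic transformation under which strong equilibria solve a game with constant-sum interactions. If in addition demand is smooth, the shock has a positive continuous density, and sharing is pro rata, then from any step offers, for all small enough ε, an ε-equilibrium can be reached by revisions that each gain at least ε. For these markets this answers a question of Anderson and Xu.

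**Key words.** electricity markets, supply function equilibrium, global stability, undercutting, ε-equilibrium

**AMS subject classifications.** 91A26, 91B26, 91A10

## 1. Introduction.

A wholesale electricity auction is repeated every day among much the same participants. Each generator submits an offer, usually a step function, stating how much it will supply at each price. Demand is then realized, and all dispatched power is paid the clearing price. Afterwards the generators can inspect the result and revise their offers.

The standard prediction for such a market is the supply function equilibrium of Klemperer and Meyer [17], applied to electricity by Green and Newbery [11]. Its attraction is that each offer is optimal whatever the level of demand. Following Anderson and Hu [2], we call such an equilibrium *strong*. The prediction leaves open how generators would find the equilibrium, which solves a coupled system of differential equations involving the costs of all of them. Step offers add a further difficulty. A step at a known price invites undercutting, and a pure equilibrium may then fail to exist (von der Fehr and Harbord [20]).

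Anderson and Xu [4] showed how one generator should respond to known steps. They closed by asking whether there are ε-equilibria in step offers. They also suggested that these might be reached by repeated adjustment, with a generator moving only when it gains at least ε. These questions are the subject of this paper.

Earlier work on adjustment gives little reason for optimism. Rudkevich [19] obtained convergence when offers are affine. Baldick and Hogan [5] argued that nonaffine equilibria are unstable under best response iteration, and their later study of polynomial approximations [6] suggested that no exact equilibrium is stable. Simulation results depend on the learning rule and the initial conditions [7]. Holmberg, Newbery, and Ralph [16] and Anderson and Holmberg [1] show that equilibria of certain discrete auctions approach a supply function equilibrium, but do not describe how an equilibrium is reached. Global convergence has recently been proved for symmetric gradient play in a class of pricing games [8]. We know of no global convergence theorem for nonlinear supply function equilibria with asymmetric generators.

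Our rule is as follows. A generator whose $q$th megawatt has marginal cost $c(q)$ chooses for that megawatt the grid price $p$ that maximizes

$$q\log(p-c(q))+\text{residual demand at }p .$$

It then moves its offer a small part of the way towards the resulting step function. It needs neither the costs of its rivals nor the distribution of demand. We prove that the offers converge from every starting point on the grid. If the market has an equilibrium that is strong for all demand levels up to total capacity, then on a fine grid the limit is close to it. We assume a price cap above marginal cost and exclude contracts. We do not assume symmetry, smooth costs, or concave demand.

The rule works because a generator's objective now depends on its rivals only through the number of their megawatts priced below its own. For each pair of generators these counts have a constant sum. Once this is seen we can use total regret as a Lyapunov function, a method developed for zero-sum and related games in [10, 12, 13]. Replacing payoffs by more tractable ones with the same best responses is also an established idea [18], used recently for Cournot dynamics in [9]. Our transformation does not preserve all best responses, because offers must be monotone. It preserves those that are optimal at every demand level, and this is enough.

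Section 2 sets out the model and the rule. Section 3 derives the constant-sum structure. Section 4 proves the main convergence result, Theorem 4.4. Section 5 uses undercutting, under some additional regularity assumptions, to make every revision gain at least ε. Section 6 shows by an example that the damping we require has the right order in the size of the grid.

## 2. Problem formulation and the adjustment rule.

**2.1. Offers and outcomes.** There are $n\ge2$ generators, and prices lie in $[0,P]$. Generator $i$ has capacity $k_i>0$ and a continuous, convex, nondecreasing cost $C_i$ with $C_i(0)=0$. We write $c_i(q)$ for the left derivative of $C_i$ at $q\in(0,k_i]$, and assume that $c_i(k_i)<P$. The profit from dispatch $q$ at price $p$ is

$$R_i(q,p)=pq-C_i(q).$$

Demand is $\theta+D(p)$, where $D$ is continuous and nonincreasing with $D(0)=0$. Inelastic demand is allowed. We extend $D$ by constants outside $[0,P]$. The shock $\theta$ lies in $[0,M]$, where

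$$M=\sum_i k_i-D(P).$$

Larger shocks would dispatch all capacity at the cap whatever the offers, so we ignore them.

An *offer* of generator $i$ is a nondecreasing right-continuous function $S_i$ with $S_i(p)=0$ for $p<0$ and $S_i(p)=k_i$ for $p\ge P$. A *step offer* takes finitely many values. The price of *unit* $q\in(0,k_i]$ is

$$b_i(q)=\min\{p:S_i(p)\ge q\}.$$

The *curve* of the offer is the set of points $(q,p)$ with $0\le p\le P$ and $S_i(p_-)\le q\le S_i(p)$.

An *outcome* of the profile $S=(S_1,\dots,S_n)$ at $\theta$ is a vector $(p;q_1,\dots,q_n)$ such that each $(q_i,p)$ lies on the curve of $S_i$ and $\sum_iq_i=\theta+D(p)$. Outcomes always exist, and the market's pricing and sharing rules select one of them. We put

$$X_i(p)=\sum_{l\ne i}S_l(p)-D(p)\in[0,M],$$

so that the residual demand of generator $i$ is $\theta-X_i(p)$.

We write $\|\cdot\|$ for the norm of $L^2[0,P]$. For two offers $Y,Y'$ of one generator, the Lévy distance $\operatorname{dist}(Y,Y')$ is the infimum of those $\lambda>0$ for which

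$$Y'(p-\lambda)-\lambda\le Y(p)\le Y'(p+\lambda)+\lambda\quad\text{for all }p.$$

If $\operatorname{dist}(Y,Y')<\lambda$, then each point of either curve is within $\lambda$, in both coordinates, of a point of the other. If one of the displayed inequalities fails, then $|Y-Y'|>\lambda$ on an interval of length $\lambda$. Hence

$$\operatorname{dist}(Y,Y')^3\le\|Y-Y'\|^2. \tag{2.1}$$

**2.2. Strong equilibria.** Whatever generator $i$ offers, its profit at $\theta$ is at most

$$\pi_i(\theta;S)=\max\{R_i(x,p):0\le p\le P,\ 0\le x\le k_i,\ x\le\theta-X_i(p_-)\}. \tag{2.2}$$

A generator that knew $\theta$ could come arbitrarily close to this value. The left limit in (2.2) plays the role of the ideal sharing rule of [4].

**Definition 2.1.** *A profile $S$ is an ex post ε-equilibrium if*

$$R_i(q_i,p)\ge\pi_i(\theta;S)-\varepsilon$$

*for every $i$, every $\theta\in[0,M]$, and every outcome at $\theta$. It is a strong equilibrium if this holds with $\varepsilon=0$.*

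An ex post ε-equilibrium is an ε-equilibrium in expected profit for every distribution of $\theta$ and every sharing rule. The deviations allowed include undercutting by arbitrarily small amounts.

Examples of strong equilibria are Holmberg's equilibria for identical generators [15] and for generators with different capacities and a common constant marginal cost [14]. We do not claim that a strong equilibrium always exists, and we state this hypothesis wherever it is used.

**2.3. The adjustment rule.** For $q\in(0,k_i]$ define

$$g_i(q,p)=q\log\frac{p-c_i(q)}{P-c_i(q)}\quad\text{if }c_i(q)<p\le P,$$

and $g_i(q,p)=-\infty$ if $p\le c_i(q)$. For a function $Y$ of bounded variation let $\bar Y(p)=\frac12(Y(p_-)+Y(p))$. The *score* of unit $q$ at price $p$ is

$$g_i(q,p)-\bar X_i(p). \tag{2.3}$$

Fix $N\ge2$ and put $\delta=P/N$. We call the prices $p^j=j\delta$, $j=1,\dots,N$, *bands*. A *band offer* is a step offer whose steps are all at bands.

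The *target* $B_i(S)$ is the band offer that gives each unit a band of highest score. We check in section 4 that this assignment is monotone. Each generator has its own speed $\alpha_i>0$, and the offers evolve by

$$S_i^{(t+1)}=(1-\alpha_i)S_i^{(t)}+\alpha_iB_i(S^{(t)}),\qquad i=1,\dots,n. \tag{2.4}$$

Adding a constant to $X_i$ does not change the target. So the generator needs to observe only its residual demand curve at a single value of the shock.

## 3. Conditions for ex post optimality.

Two lemmas connect the score with profit. They concern one generator, and we drop its index. The first says that if a unit priced by its score turns out to be the marginal one, then the generator is at the best point of its residual demand curve.

**Lemma 3.1.** *Let $X$ be a real function on a set $\mathcal P\subset[0,P]$ that contains $P$. Suppose that $q\in(0,k]$ and that $b$ maximizes $g(q,p)-X(p)$ over $\mathcal P$. Put $\theta=q+X(b)$. Then $(q,b)$ is the unique maximizer of $R(x,p)$ subject to $p\in\mathcal P$, $0\le x\le k$, and $x\le\theta-X(p)$.*

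*Proof.* Write $c=c(q)$. The maximum score is finite, so $b>c$. By convexity of the cost,

$$R(x,p)-R(q,b)\le(p-c)x-(b-c)q.$$

The right side is negative if $p\le c$. Otherwise put $u=(p-c)/(b-c)$. The choice of $b$ gives $X(p)-X(b)\ge q\log u$, and so $x\le q(1-\log u)$. The right side is then at most

$$(b-c)q\,[u(1-\log u)-1]\le0.$$

Equality throughout requires $u=1$ and $x=q$. ∎

The second lemma goes in the other direction. It requires no smoothness of the offers.

**Lemma 3.2.** *Suppose that a generator with offer $S$, facing $X$, earns the maximum in* (2.2) *in every outcome at every $\theta\in[0,M]$. Then:*

(i) *$b(q)>c(q)$ for all $q\in(0,k]$, and*

$$X'(p)\ge\frac{q}{p-c(q)}\quad\text{for almost every }p\in(b(q),P). \tag{3.1}$$

(ii) *$S$ and $X$ have no common jump.*

(iii) *For all but countably many $q$, the function $X$ is continuous at $b(q)$ and*

$$g(q,p)-X(p_-)\le g(q,b(q))-X(b(q))\quad\text{for all }p\in[0,P]. \tag{3.2}$$

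*Proof.* For every price $p$, the point $(S(p),p)$ belongs to an outcome at $\theta=S(p)+X(p)$, and is therefore optimal at that shock. Fix $q$ and write $b=b(q)$.

Let $b<p<P$ and $x=S(p)\ge q$. For $p'>p$ close to $p$, put $\Delta=X(p')-X(p)$, which is less than $x$ by right-continuity. The point $(x-\Delta,p')$ is feasible in (2.2). Optimality and convexity give

$$(p'-p)(x-\Delta)\le(p-c(x-\Delta))\Delta.$$

The function $c$ is left-continuous. So wherever $X$ is differentiable we obtain $x\le(p-c(x))X'(p)$. This implies $p>c(x)\ge c(q)$ and (3.1). Since $X'$ is integrable, $b>c(q)$ whenever $b<P$. If $b=P$, then $b>c(q)$ by assumption. This proves (i).

If $S$ jumps at $p$, then (i) shows that $R(\cdot,p)$ is strictly increasing along the step. If $X$ also jumped at $p$, there would be two outcomes with the same shock and price but different dispatch for this generator. They could not both be optimal. This proves (ii).

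It follows that each jump of $X$ is the price of at most one unit. So $X$ is continuous at $b$ for all but countably many $q$, and we now assume this. For $p>b$, (3.2) follows by integrating (3.1), because $X(p_-)-X(b)\ge\int_b^pX'$.

For the remaining case let $c(q)<p'<p<b$. Put $x=S(p)<q$ and $\Delta=X(p)-X(p')$. The point $(x+\min\{\Delta,q-x\},p')$ is feasible at the shock $x+X(p)$. Optimality gives

$$(p'-c(q))\min\{\Delta,q-x\}\le(p-p')q.$$

On a compact subinterval of $(c(q),b)$, both $q-x$ and $p'-c(q)$ are bounded away from zero. The minimum must therefore equal $\Delta$ when $p-p'$ is small. Thus $X$ is locally Lipschitz on $(c(q),b)$, with $X'(p)\le q/(p-c(q))$ almost everywhere. So $g(q,\cdot)-X$ is nondecreasing on that interval, which completes the proof of (3.2). ∎

We now add up the scores of all the units of generator $i$:

$$U_i(S)=\int_0^{k_i}\big[g_i(q,b_i(q))-\bar X_i(b_i(q))\big]\,dq\in[-\infty,0].$$

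Let $a_i(q,p)=q/(p-c_i(q))$ for $p>c_i(q)$, and $a_i(q,p)=+\infty$ otherwise. Then $g_i(q,p)=-\int_p^Pa_i(q,t)\,dt$. Since $b_i(q)\le p$ exactly when $q\le S_i(p)$, changing the order of integration gives

$$U_i(S)=-\int_0^P\!\!\int_0^{S_i(p)}a_i(q,p)\,dq\,dp+\int_{[0,P]}D\,dS_i-\sum_{l\ne i}\Gamma(S_i,S_l), \tag{3.3}$$

where

$$\Gamma(Y,Y')=\int_{[0,P]}\bar Y'\,dY.$$

The form $\Gamma$ is bilinear, and integration by parts gives

$$\Gamma(Y,Y')+\Gamma(Y',Y)=Y(P)Y'(P). \tag{3.4}$$

For two offers the right side is the product of the capacities. This is the constant-sum property.

**Lemma 3.3.** (i) *The function $S_i\mapsto U_i(S_i,S_{-i})+\|S_i\|^2/(2P)$ is concave.*

(ii) *If the profiles $S$ and $S'$ have finite total scores, then*

$$\sum_i\big[U_i(S_i',S_{-i})-U_i(S)\big]=\sum_i\big[U_i(S')-U_i(S_i,S'_{-i})\big].$$

(iii) *If $S^*$ is a strong equilibrium and $S$ has finite total scores, then*

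$$\sum_i\big[U_i(S_i^*,S_{-i})-U_i(S)\big]\ge\frac1{2P}\sum_i\|S_i-S_i^*\|^2. \tag{3.5}$$

*Proof.* Since $c_i$ is nonnegative and nondecreasing, $a_i(q,p)-q/P$ is nondecreasing in $q$. Part (i) follows from (3.3).

Put $h_i=S_i'-S_i$. The two sides in (ii) differ by $\sum_i\sum_{l\ne i}\Gamma(h_i,h_l)$. This vanishes by (3.4), because $h_i(P)=0$.

By (3.2), the offer $S_i^*$ maximizes the integrand of $U_i(\cdot,S^*_{-i})$ for almost every $q$. Comparison with the price $P$ shows that $U_i(S^*)\ge-M$. From (i),

$$U_i(S^*)-U_i(S_i,S^*_{-i})\ge\|S_i-S_i^*\|^2/(2P).$$

Summing over $i$ and applying (ii) gives (3.5). ∎

## 4. Convergence of the adjustment process.

We want to allow initial offers below marginal cost, and these have score $-\infty$. So we first truncate the score in a way that leaves the targets unchanged. For $1\le j<N$ let

$$e_{ij}(q)=\min\Big\{\int_{p^j}^{p^{j+1}}a_i(q,p)\,dp,\ \ 2M+\frac qN\Big\},$$

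and for $1\le j\le N$ let

$$\tilde g_i(q,p^j)=-\sum_{m=j}^{N-1}e_{im}(q).$$

Where $\tilde g_i$ and $g_i$ differ, both are at most $-2M$. The score at the cap is at least $-M$. Hence the two scores have the same maximizing bands.

Each function $e_{ij}(q)-q/N$ is nondecreasing. So the advantage of a higher band over a lower one is strictly increasing in $q$. The best band is therefore nondecreasing in $q$, and is unique except at finitely many units. This shows that $B_i(S)$ is a well-defined band offer.

For band offers let $\tilde U_i$ be the total truncated score. It is given by (3.3) with the first term replaced by

$$-\sum_{j=1}^{N-1}\int_0^{S_i(p^j)}e_{ij}(q)\,dq.$$

Since $\|S_i\|^2=\delta\sum_{j<N}S_i(p^j)^2$, parts (i) and (ii) of Lemma 3.3 also hold for $\tilde U_i$. The target maximizes $\tilde U_i(\cdot,S_{-i})$ over band offers.

**Theorem 4.1.** *There is a unique profile $S^N$ of band offers with $S_i^N=B_i(S^N)$ for all $i$. Suppose that*

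$$0<\alpha_i\le\frac1{2n^2N^2},\qquad i=1,\dots,n, \tag{4.1}$$

*and let $\alpha=\min_i\alpha_i$. Then from any initial band offers the process* (2.4) *satisfies*

$$\sum_i\|S_i^{(t)}-S_i^N\|^2\le\frac{4PM^2N}{\alpha}\,e^{-\alpha t/2}. \tag{4.2}$$

*Proof.* For a profile $S$ of band offers write $B_i=B_i(S)$ and $d_i=B_i-S_i$, and define the regret

$$r_i(S)=\tilde U_i(B_i,S_{-i})-\tilde U_i(S).$$

Truncated scores lie in $[-2NM,0]$, so $\sum_ir_i(S)\le2NM^2$. By strong concavity, every band offer $Y$ satisfies

$$\tilde U_i(Y,S_{-i})\le\tilde U_i(B_i,S_{-i})-\frac{\|Y-B_i\|^2}{2P}. \tag{4.3}$$

In particular, $\|d_i\|^2\le2Pr_i(S)$.

Suppose that $h$ and $h'$ are step functions with jumps only at bands, and that both vanish at $p^0=0$ and at $P$. Summation by parts gives

$$\Gamma(h,h')=\tfrac12\sum_{j=1}^{N-1}h(p^j)\big(h'(p^{j-1})-h'(p^{j+1})\big),$$

and hence

$$|\Gamma(h,h')|\le\|h\|\,\|h'\|/\delta. \tag{4.4}$$

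Let $S^+$ be the profile that follows $S$, and put $z_i=\sum_{l\ne i}\alpha_ld_l$. For any band offer $Y$,

$$\tilde U_i(Y,S^+_{-i})-\tilde U_i(S^+)=\tilde U_i(Y,S_{-i})-\tilde U_i(S_i^+,S_{-i})-\Gamma(Y-S_i^+,z_i).$$

Concavity gives

$$\tilde U_i(S_i^+,S_{-i})\ge\tilde U_i(B_i,S_{-i})-(1-\alpha_i)r_i(S).$$

Also $Y-S_i^+=(Y-B_i)+(1-\alpha_i)d_i$. We apply (4.3) and (4.4), and maximize over $Y$, to obtain

$$r_i(S^+)\le(1-\alpha_i)\big[r_i(S)-\Gamma(d_i,z_i)\big]+\max_{y\ge0}\Big(\frac{y\|z_i\|}{\delta}-\frac{y^2}{2P}\Big). \tag{4.5}$$

The last term equals $N^2\|z_i\|^2/(2P)$. It is at most $(n-1)N^2\sum_l\alpha_l^2r_l(S)$.

Let $w_i=\alpha_i/(1-\alpha_i)$ and $V=\sum_iw_ir_i$. Multiply (4.5) by $w_i$ and sum over $i$. The terms in $\Gamma$ add up to

$$-\sum_i\sum_{l\ne i}\Gamma(\alpha_id_i,\alpha_ld_l),$$

which is zero by (3.4). From (4.1) we have $(n-1)N^2\sum_iw_i\le\frac12$. Since $\alpha_l^2\le\alpha_lw_l$, it follows that

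$$V(S^+)\le\sum_iw_i(1-\alpha_i/2)\,r_i(S)\le e^{-\alpha/2}V(S).$$

As $\alpha\le w_i\le1$, we conclude that

$$\sum_ir_i(S^{(t)})\le2NM^2\alpha^{-1}e^{-\alpha t/2}. \tag{4.6}$$

The regrets are continuous on the compact set of band profiles. Any limit point $S^N$ of the process thus has zero regrets, and by (4.3) it equals its own targets. For any band profile $S$, Lemma 3.3(ii) and (4.3) at $S^N$ give

$$\sum_ir_i(S)\ge\sum_i\big[\tilde U_i(S_i^N,S_{-i})-\tilde U_i(S)\big]\ge\frac1{2P}\sum_i\|S_i-S_i^N\|^2.$$

This proves uniqueness, and together with (4.6) it proves (4.2). ∎

Theorem 4.1 holds whether or not there is an equilibrium. We now suppose that $S^*$ is a strong equilibrium, with unit prices $b_i^*$, and identify the limit. By Lemma 3.2 the margins $m_i(q)=b_i^*(q)-c_i(q)$ are positive. Dominated convergence then gives

$$E(\delta):=\sum_i\int_0^{k_i}\min\{1,\,2\delta/m_i(q)\}\,dq\longrightarrow0\quad\text{as }\delta\to0.$$

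**Lemma 4.2.** *If $S^*$ is a strong equilibrium, then $\sum_i\|S_i^N-S_i^*\|^2\le2PM\,E(\delta)$.*

*Proof.* Consider unit $q$ of generator $i$ facing $S^N_{-i}$, and write $m=m_i(q)$. We compare its score at $b_i^*(q)$ with its best score at a band.

If $m\ge2\delta$, round $b_i^*(q)$ down to a band. This does not increase $\bar X_i$, and it reduces $g_i$ by at most $q\log(m/(m-\delta))\le2M\delta/m$. If $m<2\delta$, use the band $P$. This does not reduce $g_i$, and it increases $\bar X_i$ by at most $M$.

The offer $S_i^N$ gives almost every unit its best band. So its total score is finite, and

$$\sum_i\big[U_i(S_i^*,S^N_{-i})-U_i(S^N)\big]\le M\,E(\delta).$$

The result follows from (3.5). ∎

Profit is discontinuous in the offers, so closeness to $S^*$ does not by itself bound the gain from undercutting. For this we use the absence of common jumps. For each price $p$, list the variations of the $n+1$ functions $S_1^*,\dots,S_n^*,D$ over $[p-\lambda,p+\lambda]$, including jumps at the end points. Let $\omega(\lambda)$ be the supremum over $p$ of the second largest of these numbers.

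Then $\omega(\lambda)\to0$ as $\lambda\to0$. Otherwise, by compactness, two of the functions would jump at the same price. This is ruled out by Lemma 3.2(ii) and the continuity of $D$.

**Lemma 4.3.** *Let $S^*$ be a strong equilibrium, and suppose that $\operatorname{dist}(S_i,S_i^*)<\lambda$ for all $i$. Then $S$ is an ex post ε-equilibrium with*

$$\varepsilon=(2n+2)(P+M)(\lambda+\omega(\lambda)).$$

*Proof.* Put $\eta=\lambda+\omega(\lambda)$, and let $(p;q)$ be an outcome of $S$ at $\theta$. We first construct a nearby outcome of $S^*$.

Choose a function with the largest variation on $[p-\lambda,p+\lambda]$. If it is $S_l^*$, let $(q_l',p')$ be a point of its curve within $\lambda$ of $(q_l,p)$. If it is $D$, let $p'=p$. For every remaining generator put $q_i'=S_i^*(p')$. Then $|q_i'-q_i|\le\eta$ for all $i$, and $|D(p')-D(p)|\le\eta$. Thus $(p';q')$ is an outcome of $S^*$ at some $\theta'\in[0,M]$ with $|\theta'-\theta|\le(n+1)\eta$.

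Let $(x,u)$ attain $\pi_i(\theta;S)$. Put $u'=\max\{u-\lambda,0\}$ and $x'=x-(2n+1)\eta$. Writing $X_i^*$ for the function $X_i$ at $S^*$, we have $X_i^*(u'_-)\le X_i(u_-)+n\lambda$. Hence $x'\le\theta'-X_i^*(u'_-)$.

If $x'\ge0$, then $(x',u')$ is feasible for $\pi_i(\theta';S^*)$. If $x'<0$, then $R_i(x,u)\le(2n+1)P\eta$, while $\pi_i(\theta';S^*)\ge0$. The function $R_i$ has Lipschitz constants $P$ in quantity and $M$ in price. So in both cases

$$\pi_i(\theta;S)\le\pi_i(\theta';S^*)+(2n+1)(P+M)\eta.$$

Finally, $\pi_i(\theta';S^*)=R_i(q_i',p')\le R_i(q_i,p)+(P+M)\eta$. ∎

We can now give the main result.

**Theorem 4.4** (global convergence)**.** *Suppose that the market has a strong equilibrium $S^*$. For every $\varepsilon>0$ there is an $N_0$ with the following property. If $N\ge N_0$, the speeds satisfy* (4.1)*, and $\alpha=\min_i\alpha_i$, then for all initial band offers and all*

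$$t\ge\frac4\alpha\log\frac N\alpha,$$

*the profile $S^{(t)}$ is an ex post ε-equilibrium and $\operatorname{dist}(S_i^{(t)},S_i^*)\le\varepsilon$ for every $i$.*

*If $D$ is Hölder continuous, and each $S_i^*$ is the sum of a Hölder continuous function and a function with finitely many steps, then for the given market $N_0$ can be taken polynomial in $1/\varepsilon$.*

*Proof.* For these values of $t$ the right side of (4.2) is at most $4PM^2/N$. By Lemma 4.2,

$$\sum_i\|S_i^{(t)}-S_i^*\|^2\le8PM^2/N+4PM\,E(P/N). \tag{4.7}$$

This tends to zero as $N\to\infty$. The first statement follows from (2.1) and Lemma 4.3.

For the second, let $\kappa\le1$ be a common Hölder exponent. A short enough interval contains at most one of the finitely many jumps, so $\omega(\lambda)=O(\lambda^\kappa)$.

Consider a unit that satisfies (3.2) and has margin $m\le\mu$, where $\mu$ is small. Its price $b$ satisfies $b+\mu\le c_i(k_i)+2\mu\le P$. Taking $p=b+m$ in (3.2) gives

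$$q\log2\le X_i^*(b+\mu)-X_i^*(b).$$

So either $q=O(\mu^\kappa)$, or $b$ is within $\mu$ of a jump of $X_i^*$. Near such a jump $S_i^*$ has no jump of its own, and is therefore Hölder continuous. The units with margin at most $\mu$ thus have total measure $O(\mu^\kappa)$.

With $\mu=\sqrt\delta$ we obtain $E(\delta)=O(\mu^\kappa+\delta/\mu)=O(\delta^{\kappa/2})$. By (4.7) and (2.1), the distances are $O(N^{-\kappa/6})$. By Lemma 4.3, the gain from any deviation is $O(N^{-\kappa^2/6})$. ∎

At the largest permitted speeds the number of rounds required is $O(n^2N^2\log(nN))$. Since $S^N$ is defined without reference to $S^*$, the argument also shows that there is at most one strong equilibrium. Earlier uniqueness results can be found in [2, 14, 15].

## 5. Construction of profitable revisions through undercutting.

A single step of (2.4) need not raise expected profit, whereas the adjustment proposed in [4] requires each revision to gain at least ε. In this section we show how to meet that requirement. The generators undercut one another in turn with a tranche near the cap. Each undercut earns a fixed amount, which pays for a small change in the rest of the offer.

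**Assumption 5.1.** The function $D$ is continuously differentiable on $[0,P]$. The shock has a continuous positive density $f$ on $[0,M]$. Dispatch at a common price is shared in proportion to the quantities offered at that price.

A *revision* is a change by one generator from one step offer to another. Its *gain* is the resulting change in that generator's expected profit $v_i$.

Let $G(x)=\Pr(\theta>x)$. As $\theta$ increases, the dispatch point moves along the generator's curve from the origin. Integrating $dR_i$ along the curve and taking expectations gives, for step offers,

$$
\begin{aligned}
v_i(S)={}&\int_0^{k_i}\big(b_i(q)-c_i(q)\big)\,G\big(q+X_i(b_i(q)_-)+\xi(q)\big)\,dq\\
&+\int_0^PS_i(p)\,G\big(S_i(p)+X_i(p)\big)\,dp.
\end{aligned}\tag{5.1}
$$

Here $\xi(q)$ is the rival quantity at the same price that is dispatched ahead of unit $q$. If the unit lies a fraction $u$ of the way along its step, and the rivals offer $\Delta$ at that price, then $\xi(q)=u\Delta$.

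Formula (5.1) is a version of the line integral of Anderson and Philpott [3] after integration by parts; compare [4, Theorem 2.9]. It shows that on a fixed finite set of prices, $v_i$ is continuous in the step quantities. The same is true if generator $i$ is given priority at the cap, so that $\xi=0$ there.

The first lemma puts a tranche at the cap.

**Lemma 5.2.** *Under Assumption 5.1, at any profile of step offers, a generator with no step at $P$ has a revision with positive gain after which it does have a step at $P$.*

*Proof.* It suffices to find any revision with positive gain. By continuity a small quantity can then be moved to the cap.

Take a step $(q_1,q_2]$ at a price $b<P$, and let $\Delta$ be the quantity offered by the rivals at $b$.

Suppose first that $\Delta>0$ and that $c_i\ne b$ on a part of the step of positive length. Following [4], we price the units with $c_i(q)<b$ just below $b$ and the other units just above it. In the limit this replaces $\xi$ by $0$ where the margin is positive, and by $\Delta$ elsewhere. Since $G$ is strictly decreasing on $[0,M]$, the value of (5.1) strictly increases.

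In the remaining case, either $\Delta=0$ or $c_i=b$ almost everywhere on the step. Then $\xi$ has no effect on the contribution of this step. Raising the price of the units in $(x,q_2]$ changes (5.1) at the rate

$$\int_x^{q_2}f(q+X_i(b))\,\zeta(q)\,dq,\qquad\zeta(q)=q+(b-c_i(q))D'(b).$$

The function $\zeta$ is strictly increasing. If $\zeta(x)>0$ for some $x\in(q_1,q_2)$, this change is profitable. Otherwise $\zeta<0$ on $(q_1,q_2)$. That forces $b>c_i(q)\ge0$ there, and hence $\Delta=0$. Lowering the price of the whole step then changes (5.1) at the rate

$$-\int_{q_1}^{q_2}f(q+X_i(b))\,\zeta(q)\,dq>0.\qquad∎$$

The next lemma shows that undercutting can pay for any slow path. Let $m_0=P-\max_ic_i(k_i)$ and $f_0=\min f$.

**Lemma 5.3.** *Let Assumption 5.1 hold, let $\mathcal P$ be a finite set of prices containing $P$, and let $\sigma>0$. Let $\mathcal K$ be the set of profiles with steps in $\mathcal P$ in which every generator has a step of size at least $\sigma$ at $P$. There is a $\beta>0$ with the following property.*

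*Suppose that $Y^0,\dots,Y^T\in\mathcal K$, and that consecutive profiles differ by at most $\beta$ in the supremum norm. Then there is a sequence of revisions starting from $Y^0$, each with gain at least $m_0f_0\sigma^2/4$, which ends at $Y^T$ except that the steps at $P$ are lowered by arbitrarily small amounts.*

*Proof.* The generators move in cyclic order. In round $t$, generator $i$ adopts $Y_i^t$. If this is the $s$th revision overall, it prices its top step at $P-s\nu$. There are finitely many revisions, so it is enough to bound their gains in the limit $\nu\downarrow0$.

Before a revision, the mover's top step has $\xi\ge u\sigma$. For the first revision this follows from proportional sharing. For later ones it holds because the top step of the previous mover is wholly ahead. After the revision, $\xi=0$ on the top step.

By (5.1), obtaining this priority with quantities unchanged gains at least $m_0f_0\sigma^2/2$. Profit with priority at the cap is uniformly continuous on the compact set $\mathcal K$. We choose $\beta$ so that the accompanying change in quantities costs at most $m_0f_0\sigma^2/8$. The required bound then holds for all small $\nu$. ∎

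It remains to end the undercutting with revisions that are themselves profitable. For an offer $Y$ of generator $i$ and $\rho\in(0,1)$, let $Y^{[\rho]}$ be the offer that equals $(1-\rho)Y$ below the cap. It has a step of size at least $\rho k_i$ at $P$. This operation does not increase the distance between two offers.

**Lemma 5.4.** *Let Assumption 5.1 hold, and let $S^*$ be a strong equilibrium. For each $i$ and $\rho\in(0,1)$ there are $\gamma,\lambda>0$ such that*

$$v_i(Y,S_{-i})\ge v_i(Y',S_{-i})+\gamma$$

*whenever $Y$, $Y'$, and each $S_l$ with $l\ne i$ are within distance $\lambda$ of $S_i^*$, $(S_i^*)^{[\rho]}$, and $S_l^*$, respectively.*

*Proof.* We first show that $\bar q:=S_i^*(P_-)$ is positive. If not, then $b_i^*\equiv P$. Letting $q\downarrow0$ in (3.2) shows that $X_i^*$ is constant on $(c_i(k_i),P]$. Any rival $l$ is then at capacity on this interval, and $X_l^*$ is constant on its interior. This contradicts (3.1).

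Suppose that the lemma fails. Then there are sequences of offers converging to the stated limits along which the difference in expected profits has a nonpositive upper limit. At a fixed $\theta$, every limit point of outcomes is an outcome of the limiting profile. So the profit from $Y$ tends to $\pi_i(\theta;S^*)$, and the upper limit of the profit from $Y'$ is at most $\pi_i(\theta;S^*)$.

Take $q\in((1-\rho)\bar q,\bar q)$ outside the exceptional set of Lemma 3.2(iii), and put

$$\theta(q)=q+X_i^*(b_i^*(q)).$$

By Lemma 3.1, applied to the function $p\mapsto X_i^*(p_-)$, the only point that attains $\pi_i(\theta(q);S^*)$ is $(q,b_i^*(q))$. This point is not on the curve of $(S_i^*)^{[\rho]}$, since its price is below $P$ and its quantity exceeds $(1-\rho)\bar q$. Hence at $\theta(q)$ the upper limit of the profit from $Y'$ is strictly below $\pi_i(\theta(q);S^*)$.

Since $\theta(q')-\theta(q)\ge q'-q$ for $q'>q$, strict inequality holds on a set of shocks of positive measure. Profits are bounded, so Fatou's lemma gives a contradiction. ∎

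**Theorem 5.5.** *Suppose that the market has a strong equilibrium $S^*$ and that Assumption 5.1 holds. For any initial step offers there is an $\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ there is a finite sequence of revisions, each with gain at least ε, which ends at an ex post $(\varepsilon/2)$-equilibrium whose offers are within distance ε of those of $S^*$. In particular, no further revision gains ε.*

*Proof.* Apply Lemma 5.2 in turn to each generator with no step at $P$, and call the resulting profile $Y^0$. Let $\gamma_0>0$ be a lower bound for the gains of these revisions.

Put $\rho_1=\frac12$. Given $\rho_i$, take $\gamma_i$ and $\lambda_i$ from Lemma 5.4. If $i<n$, choose $\rho_{i+1}\in(0,1)$ with $\rho_{i+1}M<\frac13\min_{j\le i}\lambda_j$. Let $\sigma$ be the smallest of the numbers $\rho_ik_i$ and the sizes of the steps at $P$ in $Y^0$. Define

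$$\varepsilon_0=\min\{\gamma_0,\gamma_1,\dots,\gamma_n,\ m_0f_0\sigma^2/4\}.$$

Fix $\varepsilon\le\varepsilon_0$, and let $\eta=\min\{\varepsilon/2,\ \frac13\min_i\lambda_i\}$. Choose $N$ from Theorem 4.4 for the tolerance $\eta$. Let $\mathcal P$ consist of the bands and the prices used in $Y^0$, and take $\beta$ from Lemma 5.3. Run (2.4) from any band offers, with speeds that satisfy (4.1) and are at most $\beta/M$. Stop at a time $T$ at which Theorem 4.4 applies.

Join $Y^0$ to the profile with offers $(S_i^{(0)})^{[\rho_i]}$ by small steps along a line segment. Continue with the offers $(S_i^{(t)})^{[\rho_i]}$ for $t=1,\dots,T$. This path lies in $\mathcal K$ and has increments at most $\beta$. By Lemma 5.3 it can be followed by revisions that each gain at least $\varepsilon_0$, with the top steps lowered by less than $\eta$.

Finally, generators $1,\dots,n$ switch in that order to the offers $S_i^{(T)}$. When generator $i$ moves, its old offer is within $2\eta$ of $(S_i^*)^{[\rho_i]}$, and its new offer is within $\eta$ of $S_i^*$. A rival $l<i$ is within $\eta$ of $S_l^*$. A rival $l>i$ is within $2\eta+\rho_lM<\lambda_i$ of $S_l^*$. By Lemma 5.4 the revision gains at least $\gamma_i\ge\varepsilon_0$. The final profile is $S^{(T)}$, which has the required properties. ∎

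## 6. An example.

The bound (4.1) makes the generators move more slowly when the grid is finer. We show that the order $N^{-2}$ cannot be improved for the rule (2.4).

Take two generators with zero costs and unit capacities, with $P=1$ and $D\equiv0$. The offers $S_i^*(p)=p$ form a strong equilibrium, because $p(\theta-p)$ is maximized at $p=\theta/2$.

Let $s^j$ be the rival's supply at band $j$, so that $s^0=0$ and $s^N=1$, and let $\ell_j=\log(1+1/j)$. Unit $q$ is indifferent between bands $j$ and $j+1$ when

$$q=\frac{s^{j+1}-s^{j-1}}{2\ell_j}. \tag{6.1}$$

If these numbers increase strictly with $j$ and lie in $(0,1)$, then they are the supplies of the target. So we seek the rest point from the recursion $s^{j+1}=s^{j-1}+2\ell_js^j$, with $s^1>0$ scaled to make $s^N=1$.

The ratios $\tau_j=s^{j+1}/s^j$ satisfy

$$\tau_1=2\log2,\qquad\tau_{j+1}=1/\tau_j+2\ell_{j+1}.$$

We claim that $1<\tau_j<1+2\ell_j$. This holds for $j=1$. If it holds for $j$, the upper bound for $j+1$ is immediate. For the lower bound, $\ell_j<1/j$ and $\ell_{j+1}>1/(j+2)$ give

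$$\tau_{j+1}>\frac j{j+2}+\frac2{j+2}=1.$$

The sequence is therefore strictly increasing, and it gives the rest point $S^N$.

Near $S^N$ the process is affine, by (6.1). With a common speed $\alpha$, it acts on symmetric perturbations by the matrix $(1-\alpha)I+\alpha L$. Here $L$ has order $N-1$, and its only nonzero entries are $L_{j,j\pm1}=\pm1/(2\ell_j)$.

A diagonal change of basis makes $L$ skew-symmetric, with entries $\pm1/(2\sqrt{\ell_j\ell_{j+1}})$. The spectral radius of such a matrix is at least its largest entry. So for $N\ge5$ there is an eigenvalue $\mathrm i\varphi$ with $\varphi\ge(N-2)/2$. The corresponding eigenvalue of the process has squared modulus $(1-\alpha)^2+\alpha^2\varphi^2$, which exceeds one when $\alpha(1+\varphi^2)>2$.

The rest point is thus globally attracting for $\alpha\le1/(8N^2)$, and unstable for $8/(N-2)^2\le\alpha\le1$. In particular the undamped process is unstable, in keeping with the findings of Baldick and Hogan [5, 6].

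## 7. Discussion.

We have shown that generators who do not know one another's costs can find a strong equilibrium, to any accuracy, using only step offers. This bears on the use of stability to choose among the many equilibria that arise when demand stays below capacity.

Take a profile that is optimal in every outcome for shocks in $[0,\bar\theta]$. Suppose that its outcome $(\bar p;\bar q_1,\dots,\bar q_n)$ at $\bar\theta$ has positive quantities and margins. After truncation it is a strong equilibrium of the market with cap $\bar p$ and capacities $\bar q_i$, and so Theorem 4.4 applies. Once its upper end point is held fixed, every such equilibrium is globally stable in the sense of that theorem, whether or not it is affine.

The results concern a particular rule. When no response is optimal at all demand levels, the target need not maximize expected profit, and we have not proved convergence for damped expected profit maximization. When the market has no strong equilibrium the process still converges, but we do not claim that its limit is an approximate equilibrium.

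Theorem 5.5 establishes that a terminating sequence of profitable revisions exists, for a threshold that may depend on the initial offers. It does not say that every such sequence approaches equilibrium. Indeed, Lemma 5.3 shows that undercutting can pay for slow movement in any direction. The requirement of a minimum gain therefore says little by itself about where offers will go, and in our construction the direction comes from the score.

Finally, we have excluded hedging contracts. A generator dispatched below its contract quantity may prefer to overcut, and for such units the sign of the interaction term in the score is reversed. The cancellation in (3.4) then fails between net buyers and net sellers. We leave open whether another rule converges in that setting.
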